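# Tight Deviation Bounds for the Missing Mass under Limited Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much independence the *missing mass* needs in order to concentrate. Khanloo and Haffari (2015) state deviation bounds with an exponent of order $n\epsilon/\ln(1/\epsilon)$, arguing from a pairwise notion of negative dependence. That exponent is too large even for independent samples. We determine the correct one for samples in which any $k$ of the $n$ draws are independent. For small $\epsilon$, $n\ge\epsilon^{-2}$ and $k\ge C\ln(1/\epsilon)$, the best distribution-free exponent for either tail is of order $\kappa\ln(n/\kappa)/\ln(1/\epsilon)$, where $\kappa=\min\{k,n\epsilon^2\}$. A logarithm in the denominator is thus the true price of limited independence. We also locate the point where concentration begins: deviations of size $\epsilon$ can occur with probability tending to one until $k$ reaches $(2+o(1))\log_\varphi(1/\epsilon)$, where $\varphi$ is the golden ratio, and have vanishing probability afterwards.

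## 1 INTRODUCTION

The missing mass $Y$ of a sample is the probability that a fresh draw shows an outcome absent from it. It measures how much of the population the data leave uncovered. One would like bounds of the form

$$\mathbb P(Y-\mathbb EY\ge\epsilon)\le Ce^{-\eta},\qquad \mathbb P(Y-\mathbb EY\le-\epsilon)\le Ce^{-\eta}$$

that hold for every underlying distribution, with $\eta$ as large as possible.

For independent draws, McAllester and Schapire (2000) obtained $\eta$ of order $n\epsilon^2$. McAllester and Ortiz (2003) and Berend and Kontorovich (2013) improved the constants. Ben-Hamou et al. (2017) and Mourtada (2026) gave bounds that adapt to the distribution, and Skorski (2020) considered Markov chains. Khanloo and Haffari (2015) introduced a thresholding technique and stated a distribution-free exponent of order $n\epsilon/\ln(1/\epsilon)$.

This paper asks how far such inequalities can be pushed, both in the exponent and in the independence they assume. We construct $k$-wise independent samples whose missing mass deviates with unusually large probability, and we prove upper bounds that match them.

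Section 2 fixes notation and quotes the results we use. Section 3 explains the question and states the theorems. Section 4 develops the construction and the other tools, and Section 5 contains the main proofs. Section 6 compares the results with earlier work.

## 2 PRELIMINARIES

Let $P=(w_i)_{i\in\mathcal I}$ be a distribution on a finite or countable set of *bins*. For $1\le k\le n$, an *$(n,k)$-sample* is a sequence $X_1,\dots,X_n$ of variables with law $P$, any $k$ of which are independent. Let $N_i$ be the number of draws in bin $i$, and put

$$Y_i=\mathbf 1\{N_i=0\},\qquad Y=\sum_i w_iY_i,\qquad x_i=nw_i .$$

The worst-case deviation probabilities are

$$T^\pm_{n,k}(\epsilon)=\sup\ \mathbb P\big(\pm(Y-\mathbb EY)\ge\epsilon\big),$$

where the supremum runs over all $P$ and all $(n,k)$-samples from $P$. Subdividing a bin by fresh independent coin flips turns an $(n,k)$-sample into another $(n,k)$-sample.

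The symbol $\mathbb E^\circ$ denotes expectation when the $N_i$ are independent Poisson variables with means $x_i$. A *sandwich* is a pair of real polynomials with $f^-(j)\le\mathbf 1\{j=0\}\le f^+(j)$ for all integers $j\ge0$. We write $e_j(z)$ for the $j$-th elementary symmetric polynomial of a vector $z$, and $(j)_l=j(j-1)\cdots(j-l+1)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

The golden ratio $\varphi=(1+\sqrt5)/2$ enters through the function

$$B(z)=e^{x(1/z-z)}=\sum_{m\in\mathbb Z}\beta_mz^m,\qquad \beta_m=(-1)^mJ_m(2x),$$

where $x>0$ and $J_m$ is the Bessel function. We have $|B|=1$ on the unit circle. Since $\varphi-1/\varphi=1$, we have $|B|\le e^x$ on $|z|=\varphi$, and Cauchy's estimate gives

$$|\beta_m|\le e^x\varphi^{-m}.\tag{1}$$

Three classical results are used without proof.

**Theorem [Debye]** (NIST DLMF, 10.19.3). *For fixed $\alpha>0$ and $d\to\infty$, $J_d(d\operatorname{sech}\alpha)\sim e^{d(\tanh\alpha-\alpha)}/\sqrt{2\pi d\tanh\alpha}$.*

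Taking $\alpha=\ln\varphi$ gives

$$J_d(2x)\sim e^x\varphi^{-d}/\sqrt{2\pi x}\qquad\text{for }x=d/\sqrt5.\tag{2}$$

**Theorem [Small Sample Spaces]** (Alon et al., 1986; Varshamov, 1957). *For $1\le r\le n$ there are $n$ fair signs, any $r$ of them independent, whose joint law has at most $2\min\{(2n)^{\lfloor r/2\rfloor},(en/r)^r\}$ atoms.*

After flipping coordinates, we may assume that

$$\mathbb P(\text{all signs are }+1)\ge\tfrac12\max\{(2n)^{-\lfloor r/2\rfloor},(en/r)^{-r}\}.\tag{3}$$

**Theorem [Binomial Tail].** *The average $\bar b$ of $m$ independent fair signs satisfies $\mathbb P(\bar b\ge t)\ge ce^{-Cmt^2}$ for $0\le t\le1/2$.*

## 3 MOTIVATIONS AND MAIN RESULTS

We first explain why limited independence is the question raised by Khanloo and Haffari (2015), and then state the answer.

### 3.1 The Obstacle and the Approach

Their Theorems 1 and 2 bound both tails by $e^{-c(\epsilon)n\epsilon}$, where $c(\epsilon)\sim3/(10\ln(1/\epsilon))$. These statements are false for small fixed $\epsilon$ and large $n$, because the case $k=n$ of Theorem 1 below gives a lower bound $ce^{-Cn\epsilon^2}$. We claim no novelty for this case. It is what the known worst-case variance of order $1/n$ suggests (see Skorski, 2021).

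Their argument nevertheless leaves a real question. They define negative association through pairwise covariances, and pass from this property of the counts to exponential bounds. Every pairwise independent sample has that property, since $\operatorname{Cov}(N_i,N_j)=-nw_iw_j$ for $i\ne j$. How much concentration can information about a few draws at a time provide?

For an average of $[0,1]$-valued variables, pairwise independence already gives concentration. For even $k$, $k$-wise independence gives the tail bound $C(k/n\epsilon^2)^{k/2}$ (Bellare and Rompel, 1994; Schmidt et al., 1995).

The missing mass behaves differently. We hide a sign in a small block of bins so that it shifts the block's missing mass by a fraction of about $\varphi^{-d}$, yet cannot be detected from fewer than $d$ draws. Then $k$ draws can detect at most $k/d$ signs. With $d$ of order $\ln(1/\epsilon)$, the available independence is divided by $\ln(1/\epsilon)$. The matching upper bounds combine the splitting idea of Khanloo and Haffari with polynomial approximation at several scales.

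### 3.2 Main Results

Define

$$L=\ln\frac1\epsilon,\qquad\kappa=\min\{k,n\epsilon^2\},\qquad \eta=\frac{\kappa\ln(n/\kappa)}{L}=2\kappa+\frac\kappa L\ln\frac{n\epsilon^2}\kappa,\tag{4}$$

$$d_\epsilon=\log_\varphi\frac1\epsilon,\qquad d_-=\lfloor d_\epsilon-6\log_\varphi d_\epsilon\rfloor,\qquad d_+=\lceil d_\epsilon+6\log_\varphi d_\epsilon\rceil .$$

Throughout, $0<\epsilon\le\epsilon_0$, where $\epsilon_0$ is a sufficiently small absolute constant.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for both tails, all $n\ge\epsilon^{-2}$ and all $k\le n$. If $k\ge CL$, then*

$$c\,e^{-C\eta}\le T^\pm_{n,k}(\epsilon)\le C\,e^{-c\eta}.$$

*The lower bound holds for every $k$. If $k\le L$, then $T^\pm_{n,k}(\epsilon)\ge1/4$.*

For fixed $k$, the next theorem identifies the constant in the exponent.

**Theorem 2.** *For every $k$ there is $A=A(k,\epsilon)$ such that, for all $n\ge A$,*

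$$A^{-1}n^{-\lfloor k/(2d_-)\rfloor}\le T^\pm_{n,k}(\epsilon)\le A\,n^{-\lfloor k/(2d_+)\rfloor}.$$

*If $k<2d_-$, there are $(n,k)$-samples with $\mathbb P(|Y-\mathbb EY|\ge\epsilon)\to1$ as $n\to\infty$.*

The following is an immediate consequence.

**Corollary 1.** *The least $k$ for which $T^\pm_{n,k}(\epsilon)\to0$ as $n\to\infty$ is*

$$2\log_\varphi(1/\epsilon)+O(\ln\ln(1/\epsilon)).$$

*For each integer $r\ge1$, the least $k$ for which $T^\pm_{n,k}(\epsilon)=O(n^{-r})$ lies between $2rd_-$ and $2rd_+$.*

## 4 HIDDEN SIGNS AND POLYNOMIAL APPROXIMATION

Section 4.1 contains the construction behind all the lower bounds. Sections 4.2 and 4.3 provide the tools for showing that it is optimal.

### 4.1 Hiding Signs in the Sample

The first lemma is a moment-matching construction, in the spirit of lower bounds for support estimation (Wu and Yang, 2019).

**Lemma 1 [Hidden Sign].** *There is an absolute constant $d_0$ with the following property. For every integer $d\ge d_0$ and $M=d^3$, there are $\rho\in(0,1)$ and laws $Q_+,Q_-$ on $\{0,1\}^M$ such that:*

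1. *$(Q_++Q_-)/2$ is the law $Q$ of $M$ independent Bernoulli$(\rho)$ variables.*
2. *$Q_+$ and $Q_-$ agree with $Q$ on any $d-1$ coordinates.*
3. *For $\psi(y)=\rho\mathbf 1\{y\equiv0\}+(1-\rho)\mathbf 1\{y\equiv1\}$, we have $\Delta:=\mathbb E_{Q_+}\psi-\mathbb E_Q\psi\ge c\,d^{-5/2}\varphi^{-d}$.*

*Proof.* Put $x=d/\sqrt5$, $M'=M-d+1$, $a=x/M'$ and $\rho=a/(1+a)$. In $0<|z|<1/a$, expand

$$\Gamma(z)=\Big(\frac{1+a/z}{1+az}\Big)^{M'}=\sum_m g_mz^m .$$

The $g_m$ are real, and $|g_m|\le1$ because $|\Gamma|=1$ on the unit circle. Writing $|y|$ for the number of ones in $y$, define the nonnegative measures

$$Q_\pm(y)=Q(y)\big(1\pm(-1)^dg_{d-|y|}\big).$$

For $0\le l<d$,

$$\sum_j(j)_l\binom Mja^jz^j=(M)_l(az)^l(1+az)^{M-l}=(1+az)^{M'}R(z),$$

where $R$ is a polynomial of degree $d-1$. Multiplying by $\Gamma$ gives $(1+a/z)^{M'}R(z)$, which has no $z^d$ term. Therefore

$$\sum_j(j)_l\binom Mja^jg_{d-j}=0 .$$

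Since $Q(y)=a^{|y|}(1+a)^{-M}$, symmetry shows that every product of $l$ distinct coordinates has the same integral under $Q_\pm$ as under $Q$. The case $l=0$ shows that $Q_\pm$ are probability laws. Claims 1 and 2 follow.

On $|z|=\varphi$ we have $\Gamma(z)=B(z)\exp(O(M'a^2))$, and $M'a^2=O(1/d)$. Cauchy's estimate gives $|g_d-\beta_d|\le Ce^x\varphi^{-d}/d$. By (2), for large $d$,

$$(-1)^dg_d\ge c\,e^x\varphi^{-d}/\sqrt d .$$

Also $(1+a)^{-M}\ge e^{-x-1}$, and $\rho$ is of order $d^{-2}$. Hence

$$\Delta\ge\rho(1+a)^{-M}(-1)^dg_d-\rho^M\ge c\,d^{-5/2}\varphi^{-d}.\qquad\square$$

**Lemma 2 [Planting].** *Let $d\ge d_0$, $M=d^3\le n$ and $m=\lfloor n/M\rfloor$. There are a distribution $P$, numbers $\mu$ and $\delta\ge c\,d^{-4}\varphi^{-d}$, and laws $\mathbb P_b$ for $(X_1,\dots,X_n)$, indexed by $b\in\{\pm1\}^m$, such that*

$$\mathbb E_bY=\mu+\delta\bar b,\qquad\operatorname{Var}_bY\le2d^6/n,\qquad\text{where }\bar b=\frac1m\sum_lb_l.\tag{5}$$

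*If $b$ consists of $r$-wise independent fair signs, $r\ge1$, and $k<(r+1)d$, then the mixture of the $\mathbb P_b$ is an $(n,k)$-sample from $P$ with $\mathbb EY=\mu$. If the signs are fully independent, the mixture is an i.i.d. sample.*

*Proof.* Take $m$ blocks, each consisting of two bins with masses $\rho M/n$ and $(1-\rho)M/n$. Any remaining mass, which is less than $M/n$, forms one extra block with a single bin.

Choose the blocks of the $n$ draws independently, according to their masses. If block $l\le m$ receives exactly $M$ draws, assign them to its two bins using $Q_{b_l}$, with $1$ standing for the first bin. Otherwise use independent Bernoulli$(\rho)$ variables. Different blocks are treated independently.

Let $\mu$ be the mean missing mass of an i.i.d. sample from $P$. A two-bin block with exactly $M$ draws contributes $(M/n)\psi$ to $Y$. This gives the mean in (5), with

$$\delta=\frac{mM}n\,\Delta\;\mathbb P\big(\mathrm{Bin}(n,M/n)=M\big).$$

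Here $mM/n\ge1/2$, and the last factor is at least $c/\sqrt M$ by Stirling's formula. So $\delta\ge c\,d^{-4}\varphi^{-d}$.

Given the block labels, $Y$ has variance at most $m(M/n)^2\le M/n$. Changing one label changes the conditional mean by at most $2M/n$. By the Efron–Stein inequality, the conditional mean has variance at most $M^2/n$. This proves (5).

Now fix $k$ draws and condition on all block labels. Under $\mathbb P_b$, the law of these draws is a product over blocks. The factor of block $l$ is affine in $b_l$, and its constant term is the i.i.d. law. By Lemma 1, it depends on $b_l$ only if the block contains at least $d$ of the $k$ draws. There are at most $r$ such blocks, so averaging over $b$ leaves the i.i.d. law. For fully independent signs, the same argument applies to all $n$ draws. $\square$

### 4.2 Sandwiching Polynomials

**Lemma 3 [Poisson Comparison].** *Let $G$ be a finite set of bins of total mass $W\le1/2$. Let $F$ be a polynomial of degree at most $k$ in $(N_i)_{i\in G}$ that is nonnegative at nonnegative integer arguments. Every $(n,k)$-sample satisfies $\mathbb EF\le C_0\mathbb E^\circ F$, with $C_0$ absolute.*

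*Proof.* $F$ is a sum of functions of at most $k$ draws each, so we may assume that the sample is i.i.d. The multinomial law is the Poisson law conditioned on the total being $n$. Hence, at counts summing to $j$ over $G$, the ratio of the two laws is

$$\mathbb P\big(\mathrm{Poi}(n-nW)=n-j\big)\big/\,\mathbb P\big(\mathrm{Poi}(n)=n\big).$$

Stirling's formula bounds this ratio by an absolute constant. $\square$

The next lemma shows that the rate $\varphi^{-d}$ of Lemma 1 cannot be beaten. Its first step uses projections of the kind familiar from the formula of Borodin and Okounkov (2000). The use of adjacent pairs of roots follows Prékopa (1988), and the idea of moving roots follows Peled et al. (2011).

**Lemma 4 [Sharp Sandwich].** *Let $D$ be an integer, $\theta_D=D\ln\varphi-3$ and $0<x\le\theta_D$. There is a sandwich $h^\pm$ of degree at most $D$ such that $|h^\pm(j)|\le(1+j)^D$ for $j\ge0$ and, for $N\sim\mathrm{Poi}(x)$,*

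$$\mathbb E\big[h^+(N)-h^-(N)\big]\le CD^5\varphi^{-D}.$$

*Proof.* Let $d$ be the even member of $\{D-2,D-1\}$, so that $x\le d\ln\varphi-2\le d/2$. Write $\pi_j=e^{-x}x^j/j!$.

*Step 1: a polynomial that is small at positive integers.* Work in $L^2$ of the unit circle. Let $\Pi_-$, $\Pi_+$ and $\Pi_>$ be the projections onto frequencies $<0$, $\ge0$ and $>d$. By (1),

$$\gamma:=\sum_{m>d}|\beta_m|\le e^x\varphi^{1-d}<1/4 .$$

Regard $B$ as a multiplication operator and put $K=\Pi_>B\Pi_-$. Only coefficients $\beta_m$ with $m>d$ contribute to $K$, so $\|K\|\le\gamma$. Define the functions

$$g=(I-KK^*)^{-1}\Pi_>(B),\qquad U=1-\Pi_+(\bar Bg)=\sum_{j\ge0}u_jz^j .$$

They have real coefficients, $g=\Pi_>g$, and $\|U-1\|\le\|g\|\le2\gamma$. Since $|B|=1$,

$$\Pi_>(BU)=\Pi_>(B)-g+KK^*g=0 .$$

Consequently $R=e^{-xz}U=e^{-x/z}BU$ has no negative frequencies and none above $d$. It is therefore a polynomial $\sum_{l\le d}R_lz^l$. Expanding $U=e^{xz}R$ gives

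$$u_j=\frac{x^j}{j!}\sum_{l\le d}R_lx^{-l}(j)_l .$$

Divide the polynomial in $j$ on the right by $u_0\ge1/2$. We obtain a polynomial $p$ of degree at most $d$ with

$$p(0)=1,\qquad\pi_j|p(j)|\le4\gamma e^{-x}\le7\varphi^{-d}\quad(j\ge1).\tag{6}$$

*Step 2: summation.* Let $j=d+1+m$ with $m\ge1$. For the nodes $1,\dots,d+1$, the Lagrange basis polynomial of node $l$ has absolute value at most $(j-1)!/[m!\,(l-1)!\,(d+1-l)!]$ at $j$. So (6) gives

$$\pi_j|p(j)|\le7\varphi^{-d}\,\frac{x^m}{m!}\sum_{l=1}^{d+1}\frac{x^{d+1-l}}{(d+1-l)!}\le7\varphi^{-d}\,\frac{e^xx^m}{m!}.$$

For $m\ge3d$ the last fraction is at most $(e^{7/6}/6)^m\le0.6^m$. Using (6) for smaller $j$, we get

$$\Phi(p):=\sum_{j\ge1}(j+2)^3\pi_j|p(j)|\le Cd^4\varphi^{-d}.\tag{7}$$

*Step 3: integer roots.* $\Phi$ is a norm on polynomials of degree at most $d$. Its minimizers subject to $p(0)=1$ form a nonempty compact convex set. Replace $p$ by an extreme point of this set, so that (7) still holds. We have $\deg p=d$, since otherwise $p(t)(1-st)$ would have smaller norm for small $s>0$, by dominated convergence.

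Suppose that $p$ has fewer than $d$ distinct positive integer roots $t_l$, and put $q(t)=t\prod_l(t-t_l)$. Then $\deg q\le\deg p$, so some $s>0$ satisfies $s|q(j)|\le|p(j)|$ for all $j\ge1$. It follows that $\Phi(p+sq)+\Phi(p-sq)=2\Phi(p)$. Both $p\pm sq$ are then minimizers, which contradicts extremality. Thus

$$p(t)=\prod_{l=1}^{d/2}\Big(1-\frac t{\lambda_l}\Big)\Big(1-\frac t{\nu_l}\Big)$$

with integers $1\le\lambda_1<\nu_1<\lambda_2<\nu_2<\cdots$.

*Step 4: pairing the roots.* Set

$$h^+(t)=\prod_{l=1}^{d/2}\Big(1-\frac t{\lambda_l}\Big)\Big(1-\frac t{\lambda_l+1}\Big),\qquad h^-(t)=(1-t)h^+(t).$$

Since $h^+$ is nonnegative at integers, this is a sandwich. It has the stated degree and growth.

We need the following estimate. If $1\le a_1\le a_1'\le a_2\le a_2'\le\cdots$ are integers and the integer $j\ge1$ differs from every $a_l'$, then

$$\prod_l\frac{|1-j/a_l|}{|1-j/a_l'|}=\prod_l\frac{|1/j-1/a_l|}{|1/j-1/a_l'|}\le j(j+1).\tag{8}$$

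Indeed, factors with $a_l\ge j$ are at most $1$. Among the remaining factors of the second product, each numerator after the first is at most the preceding denominator. The first numerator is at most $1$, and the last denominator is at least $1/(j(j+1))$.

If $j\ge1$ is none of the $\nu_l$, then (8) with the pairs $(\lambda_l+1,\nu_l)$ gives $h^+(j)\le j(j+1)|p(j)|$.

If $j$ is one of the $\nu_l$ and $h^+(j)\ne0$, then $j-1$ is a positive integer that is not a root of $p$. In that case (8) with the pairs $(\lambda_l,\nu_l+1)$ gives

$$\frac{h^+(j)}{|p(j-1)|}=\prod_l\frac{|j-\lambda_l|}{\lambda_l+1}\cdot\frac{\nu_l}{|j-\nu_l-1|}\le\prod_l\frac{|1-j/\lambda_l|}{|1-j/(\nu_l+1)|}\le j(j+1).$$

Using $j\pi_j=x\pi_{j-1}$ in the second case, we conclude that

$$\mathbb E[h^+(N)-h^-(N)]=\sum_{j\ge1}j\pi_jh^+(j)\le(1+x)\Phi(p)\le CD^5\varphi^{-D}.\qquad\square$$

**Lemma 5 [Empty Bin].** *In every $(n,k)$-sample, each bin satisfies $|\mathbb EY_i-(1-w_i)^n|\le C_1k^5\varphi^{-k}$, with $C_1$ absolute.*

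*Proof.* We may assume $\theta_k>0$. Note that $\theta_k/n\le1/2$. If $x_i\le\theta_k$, apply Lemma 4 with $D=k$. Both quantities lie between $\mathbb Eh^-(N_i)$ and $\mathbb Eh^+(N_i)$, because these expectations are the same as for an i.i.d. sample. Lemmas 3 and 4 bound the length of this interval.

If $x_i>\theta_k$, split off a piece of mass $\theta_k/n$ and apply the first case to it. Both quantities then lie in $[0,e^{-\theta_k}+Ck^5\varphi^{-k}]$, and $e^{-\theta_k}=e^3\varphi^{-k}$. $\square$

For Theorem 1 we need mean-square control, for which a cruder rate is enough.

**Lemma 6 [Mean-Square Sandwich].** *For every integer $s\ge1$ and every $x>0$ there is a sandwich $f^\pm_{s,x}$ of degree at most $48s$ such that, for $N\sim\mathrm{Poi}(x)$,*

$$(1+x)\,\mathbb E\big(f^+_{s,x}(N)-f^-_{s,x}(N)\big)^2\le Ce^{-s}.$$

*Proof.* If $x<8s$, use the Bonferroni sums $\sum_l(-1)^l\binom tl$, stopped at $l=48s$ and at $l=48s-1$. Their difference is $\binom N{48s}\le3^N2^{-48s}$. Its second moment is at most $e^{8x}4^{-48s}\le e^{-2s}$.

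If $x\ge8s$, take $f^-=0$ and $f^+(t)=(1-t/x)^{2s}$. For $0<\lambda\le1$ we have $\mathbb E\cosh(\lambda(N-x))\le e^{x\lambda^2}$ and $|y|^q\le2(q/(e\lambda))^q\cosh(\lambda y)$. Taking $q=4s$ and $\lambda=\sqrt{q/x}$ gives $\mathbb Ef^+(N)^2\le2(4s/x)^{2s}$. After multiplication by $1+x\le2x$, this is at most $32s\,4^{-s}$. $\square$

### 4.3 Splitting and Trimming

Fix $\theta>0$ with $\tau=\theta/n\le1/4$. Call a finite set $G$ of bins *light* if each of its bins has mass at most $\tau$ and its total mass is at most $1/2$. Put

$$Z_G=\sum_{i\in G}w_i(Y_i-e^{-x_i}).$$

The next lemma adapts the splitting step of Khanloo and Haffari (2015).

**Lemma 7 [Splitting].** *If $3e^{-\theta}+1/n+C_1k^5\varphi^{-k}\le\epsilon/4$, then*

$$T^\pm_{n,k}(\epsilon)\le8\sup\mathbb P(|Z_G|\ge\epsilon/24),$$

*where the supremum is over all $(n,k)$-samples and all light sets.*

*Proof.* Among the bins of mass at most $\tau$, set aside a tail of total mass at most $\epsilon/4$ so that finitely many remain. Greedy packing divides these into at most four light sets $G$, since every set but the last has mass greater than $1/4$.

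Split each bin with $w_i>\tau$ into $\lfloor w_i/\tau\rfloor$ pieces of mass $\tau$ and a remainder. If the bin is empty, so are its pieces, and $w_i\le2\tau\lfloor w_i/\tau\rfloor$. The pieces form at most four light sets $G'$. The large bins therefore contribute between $0$ and $2e^{-\theta}+2\sum_{G'}|Z_{G'}|$ to $Y$. With $\tilde\mu=\sum_{w_i\le\tau}w_ie^{-x_i}$, we obtain

$$|Y-\tilde\mu|\le\epsilon/4+2e^{-\theta}+\sum_G|Z_G|+2\sum_{G'}|Z_{G'}| .$$

Lemma 5 and the inequality $0\le e^{-nw}-(1-w)^n\le1/n$ give

$$|\mathbb EY-\tilde\mu|\le e^{-\theta}+1/n+C_1k^5\varphi^{-k}.$$

If all of the at most eight variables $|Z_G|,|Z_{G'}|$ are below $\epsilon/24$, then $|Y-\mathbb EY|<\epsilon$. $\square$

Polynomials of the counts have heavy tails, so their high moments are too large to give Theorem 1. Instead we discard a few bins and control the rest by second moments of elementary symmetric polynomials. Such second moments, and the truncation of the generating product, were used under limited independence by Gopalan and Yehudayoff (2014). Discarding terms is the deletion method (Janson and Ruciński, 2004).

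**Lemma 8 [Winding].** *Let $z$ be a finite real vector, $p\ge1$ an integer and $V>0$. Suppose that $e_j(z)^2\le(V/p)^j$ for $p\le j\le21p$. If $|H|\le p$ and $\sum_{i\notin H}z_i^2\le V$, then*

$$\Big|\sum_{i\notin H}z_i\Big|\le30\sqrt{pV}.$$

*Proof.* Suppose that $t=\sum_{i\notin H}z_i$ violates the bound. Then $r=6p/|t|<\frac15\sqrt{p/V}$. Put

$$F(\zeta)=\prod_i(1+\zeta z_i)=\sum_je_j(z)\zeta^j,\qquad F_0(\zeta)=\sum_{j<p}e_j(z)\zeta^j .$$

Let $0\le s\le r$, and write $\mathrm i$ for the imaginary unit. Clearly $|F(\mathrm is)|\ge1$. On $|\zeta|=2s$, bound the factors in $H$ by $\sqrt5\,|1+\mathrm isz_i|$ and the others by $\exp(z_i\operatorname{Re}\zeta+2s^2z_i^2)$. This gives

$$|F(\zeta)|\le5^{p/2}e^{2s|t|+2s^2V}|F(\mathrm is)|\le e^{13p}|F(\mathrm is)| .$$

Use the hypothesis for $p\le j\le21p$ and Cauchy's estimate for $j>21p$:

$$|F(\mathrm is)-F_0(\mathrm is)|\le\sum_{j\ge p}5^{-j}+2^{-21p}e^{13p}|F(\mathrm is)|\le\tfrac12|F(\mathrm is)| .$$

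So $F_0(\mathrm is)\ne0$ on $[0,r]$. The continuous arguments of $F(\mathrm is)$ and $F_0(\mathrm is)$, both starting at $0$, differ by at most $\pi/6$. Each linear factor of $F_0$ turns by less than $\pi$ along a segment. Hence

$$\Big|\sum_i\arctan(rz_i)\Big|=|\arg F(\mathrm ir)|\le p\pi .$$

Now use $|\arctan y|\le\pi/2$ on $H$ and $|\arctan y-y|\le y^2/4$ off $H$. We get

$$6p=r|t|\le p\pi+p\pi/2+r^2V/4<5p,$$

a contradiction. $\square$

**Lemma 9 [Trimming].** *Let $G$ be light. For $i\in G$, let $z_i$ be a real polynomial of degree at most $d$ in $N_i$, with $\mathbb E^\circ z_i=0$ and $\sum_i\mathbb E^\circ z_i^2\le v$. Let $p\ge1$ be an integer with $42pd\le k$, and let $V\ge2ev>0$. In any $(n,k)$-sample, except with probability at most $3C_0(ev/V)^p$, there is $H\subseteq G$ with*

$$|H|<p,\qquad\sum_{i\in G\setminus H}z_i^2\le V,\qquad\Big|\sum_{i\in G\setminus H}z_i\Big|\le30\sqrt{pV}.$$

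*Proof.* Let $S$ be the sum of $z_{i_1}^2\cdots z_{i_p}^2$ over ordered tuples of distinct indices. If no $H$ has the first two properties, summing one index at a time gives $S>V^p$. Lemma 3 gives $\mathbb ES\le C_0v^p$, so this event has probability at most $C_0(v/V)^p$.

For $p\le j\le21p$, Lemma 3 and orthogonality give

$$\mathbb E\,e_j(z)^2\le C_0v^j/j!\le C_0(ev/p)^j .$$

By Markov's inequality, the hypothesis of Lemma 8 on $e_j(z)$ fails for some such $j$ with probability at most $C_0\sum_{j\ge p}(ev/V)^j\le2C_0(ev/V)^p$. Outside these two events, Lemma 8 applies. $\square$

## 5 PROOF OF THE MAIN RESULTS

For the lower bounds we feed a small sample space of signs into Lemma 2. We treat $T^+$; replacing $b$ by $-b$ gives the same bounds for $T^-$. For the upper bounds we reduce to a light set and replace each $Y_i$ by a sandwich.

### 5.1 Proof of Theorem 1: Lower Bound

Apply Lemma 2 with $d=\lfloor L\rfloor$. For small $\epsilon$ we have $d\ge d_0$ and $d^3\le\epsilon^{-2}\le n$. Since $\ln\varphi<1/2$, we also have $\delta\ge cL^{-4}\epsilon^{\ln\varphi}\ge2\sqrt\epsilon$. When all signs are $+1$, (5) and Chebyshev's inequality give

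$$\mathbb P_b(Y-\mu\ge\epsilon)\ge1-\frac{2d^6}{n\epsilon}\ge1-2L^6\epsilon\ge\frac12 .$$

*Case 1: $k<2d$.* This includes $k\le L$. Take all signs equal to a single fair sign, so that $r=1$. Then $T^+_{n,k}(\epsilon)\ge1/4$.

*Case 2: $2d\le k\le n\epsilon^2$.* Take $r=\lfloor k/d\rfloor$ and use the first $m$ of the signs in (3). We have $k/(2L)\le r\le2k/L$ and $\ln(2eL)\le2L\le\ln(n/k)$. Therefore

$$r\ln\frac{en}r\le\frac{2k}L\Big(\ln\frac nk+\ln(2eL)\Big)\le4\eta,$$

and $T^+_{n,k}(\epsilon)\ge\frac14e^{-4\eta}$.

*Case 3: $k>n\epsilon^2$.* Here $\eta=2n\epsilon^2$. Apply Lemma 2 instead with $d=d_0$ and fully independent signs. The sample is i.i.d., and $\delta$ is at least an absolute constant $\delta_0>0$. Put $t=(1+2d_0^3)\epsilon/\delta_0\le1/2$. Whenever $\bar b\ge t$, (5) gives

$$\mathbb P_b(Y-\mu<\epsilon)\le\frac1{2n\epsilon^2}\le\frac12.$$

The binomial tail bound yields $T^+_{n,k}(\epsilon)\ge ce^{-Cn\epsilon^2}$. $\square$

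### 5.2 Proof of Theorem 1: Upper Bound

Take $\theta=\ln(30/\epsilon)$. Since $n\ge\epsilon^{-2}$ and $k\ge CL$, Lemma 7 applies. It remains to bound $\mathbb P(|Z_G|\ge\epsilon/24)$ for a light set $G$.

*Decomposition into scales.* Let $s$ range over the powers of two $1,2,\dots,s_*$, where $4L\le s_*<8L$. Put $f_{i,s}=f^+_{s,x_i}(N_i)$, $f_{i,1/2}=0$ and

$$z_{i,s}=w_i\big[f_{i,s}-f_{i,s/2}-\mathbb E^\circ(f_{i,s}-f_{i,s/2})\big].$$

These polynomials have degree at most $48s$. By Lemma 6, $x_i\mathbb E^\circ(f_{i,s}-Y_i)^2\le Ce^{-s}$ for $s\ge1$. Moreover $x_i\mathbb E^\circ Y_i^2\le1$. Since $w_i^2=w_ix_i/n$, there is an absolute constant $C_2$ with

$$\sum_{i\in G}\mathbb E^\circ z_{i,s}^2\le v_s:=C_2e^{-s/2}/n .$$

*Choice of parameters.* Fix an absolute constant $C_3$ with $31\sqrt{2/C_3}\sum_{j\ge1}e^{-j/8}\le1/100$. Then set

$$a=\min\Big\{\frac1{4032},\frac1{2eC_2C_3}\Big\},\qquad u=a\kappa .$$

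Take the constant in the condition $k\ge CL$ large enough that $k\ge1/a$ and $k\ge4032s_*$. If $u<1$, then $\kappa=n\epsilon^2$ and $\eta<2/a$, and the claimed bound is trivial for large $C$. So assume $u\ge1$, and put

$$p_s=\lceil u/s\rceil,\qquad V_s=\frac{\epsilon^2e^{-s/4}}{C_3u}.$$

Then

$$42p_s\cdot48s\le2016(u+s)\le k,\qquad\frac{ev_s}{V_s}\le\frac12\cdot\frac\kappa{n\epsilon^2}\,e^{-s/4}.$$

Thus Lemma 9 applies at every scale.

*The exceptional event.* We have $p_s\ge u/(8L)$ and $sp_s\ge(u+s)/2$. The exceptional probabilities therefore sum to at most

$$3C_0\Big(\frac\kappa{n\epsilon^2}\Big)^{u/(8L)}\sum_se^{-(u+s)/8}\le Ce^{-a\eta/16},\tag{9}$$

where the last step uses (4).

*Outside the exceptional event.* Let $H_s$ be the set given by Lemma 9 at scale $s$, and let $H=\bigcup_sH_s$. Then $|H|\le\sum_su/s\le2u$, and also $p_s\le2u$. Applying Cauchy–Schwarz on $H\setminus H_s$ gives

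$$\Big|\sum_{i\in G\setminus H}z_{i,s}\Big|\le30\sqrt{p_sV_s}+\sqrt{|H|V_s}\le31\sqrt{2/C_3}\;\epsilon\,e^{-s/8}.$$

Summing over $s$, we obtain

$$\Big|\sum_{i\in G\setminus H}w_i\big(f_{i,s_*}-\mathbb E^\circ f_{i,s_*}\big)\Big|\le\frac\epsilon{100}.$$

The bins in $H$ contribute at most $|H|\tau\le2a\epsilon^2\theta$ to $|Z_G|$. For the other bins, $Y_i\le f_{i,s_*}$, and Lemma 6 gives $|\mathbb E^\circ f_{i,s_*}-e^{-x_i}|\le Ce^{-s_*/2}\le C\epsilon^2$. Hence

$$Z_G\le2a\epsilon^2\theta+\epsilon/100+C\epsilon^2<\epsilon/24 .$$

The same argument with $f^-$ in place of $f^+$ gives $Z_G>-\epsilon/24$ outside a second event bounded by (9). Lemma 7 completes the proof. $\square$

### 5.3 Proof of Theorem 2: The Sharp Threshold

*Lower bound.* Apply Lemma 2 with $d=d_-$. Then $\delta\ge c\,d_\epsilon^2\,\epsilon\ge2\epsilon$. By (5), when all signs are $+1$, we have $\mathbb P_b(Y-\mu\ge\epsilon)\to1$ as $n\to\infty$.

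Take $r=\max\{1,\lfloor k/d\rfloor\}$. Since $\lfloor r/2\rfloor=\lfloor k/(2d)\rfloor$, the lower bound follows from (3). If $k<2d$, let all signs equal a single fair sign. Each of the two tails then has probability tending to $1/2$.

*Upper bound.* Let $d=d_+$ and $r=\lfloor k/(2d)\rfloor$. We may assume $r\ge1$. Then both $d^5\varphi^{-d}$ and $k^5\varphi^{-k}$ are at most $C\epsilon/d_\epsilon$. So for large $n$, Lemma 7 applies with $\theta=\theta_d$.

Let $G$ be light, and let $h_i^\pm$ be given by Lemma 4 with $D=d$ and $x=x_i$. Put

$$S^\pm=\sum_{i\in G}w_i\big(h_i^\pm(N_i)-\mathbb E^\circ h_i^\pm(N_i)\big).$$

By Lemma 4,

$$S^--\epsilon/48\le Z_G\le S^++\epsilon/48 .$$

Since $x_i\le\theta$ and $|h_i^\pm(j)|\le(1+j)^d$, the Poisson moments of $h_i^\pm(N_i)$ up to order $2r$ are bounded in terms of $k$ and $\epsilon$ alone.

Expand $\mathbb E^\circ(S^\pm)^{2r}$. Only terms in which every index occurs at least twice survive, and these have at most $r$ distinct indices. Since $\sum_{i\in G}w_i^q\le\tau^{q-1}$, their sum is at most $A'\tau^r$ for some $A'=A'(k,\epsilon)$.

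The polynomial $(S^\pm)^{2r}$ has degree at most $2rd\le k$. Lemma 3 and Markov's inequality therefore give

$$\mathbb P(|S^\pm|\ge\epsilon/48)\le C_0A'(48/\epsilon)^{2r}(\theta/n)^r .$$

Lemma 7 completes the proof. $\square$

## 6 CONCLUSIONS

We determined the distribution-free deviation exponent of the missing mass under $k$-wise independence up to absolute constants, and the independence needed for concentration up to a factor $1+o(1)$.

For the bounds of Khanloo and Haffari (2015), this has three consequences. Their exponent must be reduced to order $n\epsilon^2$. Pairwise information about the counts cannot give concentration at small scales. A divisor $\ln(1/\epsilon)$ does belong in the exponent, but as the cost of limited independence. By Theorem 1, the classical exponent $n\epsilon^2$ is recovered once $k\ge C(n\epsilon^2+\ln(1/\epsilon))$.

The closest earlier result we know is due to Kane et al. (2010). For $K$ equal bins at bounded load, they show that $O(\ln(K/\epsilon)/\ln\ln(K/\epsilon))$-wise independence nearly preserves the mean and variance of the number of occupied bins. This yields tail bounds of Chebyshev type. Our results cover all distributions, reach exponentially small probabilities and come with matching examples.

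For a single bin, Even et al. (1998) give the error $2^{-\Omega(k)}$. Benjamini et al. (2012), Peled et al. (2011) and Berend et al. (2024) study the largest possible probability of the same event. Such estimates control the mean of $Y$. Corollary 1 shows that controlling its fluctuations takes asymptotically twice the independence that suffices in Lemma 5. It also shows that accuracy and confidence multiply: failure probability $O(n^{-r})$ requires $k\approx2r\log_\varphi(1/\epsilon)$, whereas $k=2r$ suffices for an average of bounded variables.

We have not optimized the constants in Theorem 1 or determined the $\ln\ln(1/\epsilon)$ term in Corollary 1. In the window $L<k<CL$, our upper bound comes from Theorem 2 and so requires $n$ to be large.
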